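# Emulating Randomized Trials via Extended Bridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended bridge functions identify the joint law of an outcome and both proxies under an intervention, which is the law that a randomized trial samples. We ask whether the trial itself can be recovered. Can $n$ confounded observational records be turned into $cn$ records whose joint law is that of a trial, up to a vanishing error in total variation? We show that a positive rate $c$ requires both extended bridges to exist as bounded operators, and that their norms determine the information bound on $c$ up to constants. We then treat smooth nonparametric classes with a continuous hidden confounder and unknown measurement errors whose densities have a kink. There the operators exist under an observable completeness condition, and every rate below the information bound is achievable. With Gaussian errors, no positive rate is achievable. The emulation result extends to proximal identification algorithms on general graphs.

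## 1 Introduction

An observational study is often viewed as an attempt to emulate a trial that cannot be run [Hernán and Robins, 2016]. As a running example, suppose we want to know whether statins $A$ improve survival $Y$ in elderly patients. Frailty $U$ influences both and is not recorded. We see two noisy frailty scores: $Z$, which the prescribing physician reads, and $W$, which guides nursing care. A trial would assign $A$ by a coin flip and record $(Y,W,Z,A)$. Its data would support tests, confidence bands and treatment rules, including analyses that nobody had planned.

Proximal causal inference uses the proxies $W$ and $Z$ to correct for $U$ [Miao et al., 2018; Cui et al., 2024]. It rests on ill-posed integral equations whose solvability is usually assumed [Guo et al., 2025]. For a given functional, such as an average effect, solving two dual equations can offset the ill-posedness [Deaner, 2018; Kallus et al., 2021; Bennett et al., 2022]. Solvability of the dual equation is also tied to root-$n$ estimability [Severini and Tripathi, 2012; Zhang et al., 2023].

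Schott [2026] introduced *extended* bridge functions, which identify the entire law of a trial record. That paper constructs them on finite state spaces. It leaves open their existence for continuous variables and all questions of estimation.

We ask whether the observational sample can be converted into a sample from the trial. If so, every method designed for trials applies under hidden confounding with its guarantees intact. Sampling from a fitted model does not achieve this at a linear rate, because the fitting error is at least as large as the sampling error of the trial. The question is one of comparing experiments [Le Cam, 1986] and is related to sample amplification [Axelrod et al., 2024]. To our knowledge it has not been studied under hidden confounding.

Section 3 states the problem and defines the price $\lambda$ of a trial record. In Section 4 we show that $\lambda$ is finite exactly when both extended bridges exist as bounded operators (Theorem 4.3), and we construct these operators for continuous confounders (Theorem 4.8). Our main result is Theorem 5.3: in smooth classes with kinked proxies, the optimal emulation rate is exactly $1/\sup\lambda$. Section 5.3 extends emulation to general graphs.

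## 2 Notation and conventions

State spaces are standard Borel and carry reference probability measures that are not point masses. The exception is the binary treatment of Definition 3.1, which carries counting measure. An *elementary space* is a finite product of finite sets, unit intervals and circles $\mathbb T=\mathbb R/\mathbb Z$, with its uniform measure.

We write $\|f\|$ for the $L^2$ norm, $\|f\|_p^2=\int f^2/p$ for a density $p$, and $(f\otimes f')(x,x')=f(x)f'(x')$. A function $k$ of two arguments is identified with its integral operator. Thus $\|k\|$ is the Hilbert–Schmidt norm, and $\|TkT'\|\le\|T\|_{\rm op}\|k\|\|T'\|_{\rm op}$. On $\mathbb T^d$ we put $e_j(x)=e^{2\pi i j\cdot x}$ and $\langle j\rangle=1+|j|$. Constants $C$ may change from line to line, but are uniform over the sample size and the model class.

We use two standard inequalities:

$$\|f\|_\infty\le C\|f\|^{2/(D+2)},\qquad \mathrm{TV}(p^{\otimes n},p'^{\otimes n})\le C\sqrt n\,\|p-p'\|. \tag{1}$$

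The first holds for uniformly bounded and uniformly Lipschitz $f$ on an elementary space of dimension $D$. The second holds for densities that are bounded below.

Two families $(P_t)$ and $(P'_t)$ are *$\eta$-equivalent* if each can be mapped to within total variation $\eta$ of the other by a Markov kernel that does not depend on $t$.

## 3 Causal models and the emulation problem

**Definition 3.1 (Two-proxy model).** Let $U$ be a hidden parent of $W,Z,A,Y$, let the other edges be $Z\to A\to Y\leftarrow W$, and let $A\in\{0,1\}$. A model is a tuple $\theta=(\phi_0,\phi_1,\psi_0,\psi_1)$ with

$$\phi_a(y,w\mid u)=p(w\mid u)\,p(y\mid w,a,u),\qquad \psi_a(z,u)=p(u)\,p(z\mid u)\,p(a\mid z,u).$$

We put $\phi=\int\phi_a\,dy$ and $\psi=\psi_0+\psi_1$. A tuple of positive functions is a model exactly when $\phi$ does not depend on $a$, $\int\phi\,dw=1$ and $\iint\psi=1$.

Let $\Phi_a,\Phi,\Psi_a,\Psi$ be the corresponding operators on $L^2(U)$. Let $S$ integrate out $y$, so that $S\Phi_a=\Phi$. By the g-formula, the density $p=(p_0,p_1)$ of an observational record and the density $g=(g_0,g_1)$ of a record from a balanced trial are

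$$p_a=\Phi_a\Psi_a^*,\qquad 2g_a=\Phi_a\Psi^*. \tag{2}$$

We omit covariates until Section 5.3 and assume the following throughout.

**Assumption 1 (Positivity).** $\rho^{-1}\le\phi_a,\psi_a\le\rho$ for some $\rho\ge1$.

Then $p$ and $g$ take values in $[\rho^{-2},\rho^2]$.

> **Problem 1 (Emulation problem).** Call a rate $c>0$ *achievable* on a class $\Theta$ if there are Markov kernels $K_n$ such that
> $$\sup_{\theta\in\Theta}\mathrm{TV}\big(K_n\,p_\theta^{\otimes n},\ g_\theta^{\otimes\lfloor cn\rfloor}\big)\longrightarrow0 .$$
> Which rates are achievable?

If $U$ were observed and $p(a\mid u)$ known, we could discard records at random until treatment is balanced. This would achieve every rate below $2\inf p(a\mid u)$. When $U$ is hidden, we cannot tell which records to discard.

**Definition 3.2 (Price of a trial record).** A *direction* at $\theta$ is a bounded tuple $\dot\theta$ such that $\theta+t\dot\theta$ is a model for small $|t|$. Let $\dot p,\dot g$ be the derivatives of (2) at $t=0$. The *price* $\lambda(\theta)$ is the least $\lambda$ such that

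$$\|\dot g\|_g^2\le\lambda\|\dot p\|_p^2\quad\text{for all directions},$$

and is $\infty$ if there is none. We call $\theta$ *interior* to $\Theta$ if the directions with $\theta+t\dot\theta\in\Theta$ for small $|t|$ are $L^2$-dense among all directions.

The two squared norms are the Fisher informations of a trial record and an observational record. They coincide for $\dot\phi_a=0$ and $\dot\psi_a=f(z)\psi_a$ with $\mathbb Ef(Z)=0$. Hence $\lambda\ge1$.

**Lemma 3.3 (Information bound).** Let $c$ be achievable on $\Theta$. If $\theta+t\dot\theta\in\Theta$ for small $|t|$, then $c\|\dot g\|_g^2\le\|\dot p\|_p^2$. In particular, $c\le1/\lambda(\theta)$ at every interior point.

*Proof.* Compare $t=0$ with $t=n^{-1/2}$. The Hellinger affinity of the two observational samples tends to $\exp(-\|\dot p\|_p^2/8)$. That of the two trial samples tends to $\exp(-c\|\dot g\|_g^2/8)$. A Markov kernel cannot decrease affinity, and affinity is uniformly continuous in total variation. This proves the first claim. The second follows because $\dot\theta\mapsto(\dot p,\dot g)$ is continuous in $L^2$. ∎

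## 4 Extended bridge operators

### 4.1 Motivation: From functions to operators

In our notation, the extended bridge equations of Schott [2026, Section 4.5] read

$$H_aSp_a=p_a,\qquad Q_a(Sp_a)^*=\big(S(p_0+p_1)\big)^*. \tag{3}$$

Here $H_a$ and $Q_a$ are the integral operators with kernels $h(y,w,w',a)$ and $q(z,z',a)$. Square-integrable kernels are too restrictive for continuous confounders.

**Proposition 4.1 (Square-integrable bridges force finite rank).** If a square-integrable function $h$ solves the first equation in (3), then $Sp_a$ has finite rank.

*Proof.* The operator $SH_a$ is compact and acts as the identity on the range of $Sp_a$. ∎

### 4.2 Setup and assumptions

We therefore allow the bridges to be arbitrary bounded operators.

**Assumption 2 (Extended outcome bridge).** For each $a$ there is a bounded $H_a:L^2(W)\to L^2(Y,W)$ with $\Phi_a=H_a\Phi$.

**Assumption 3 (Extended treatment bridge).** For each $a$ there is a bounded $Q_a:L^2(Z)\to L^2(Z)$ with $\Psi=Q_a\Psi_a$.

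These equations imply (3). They are equivalent to (3) under the usual completeness conditions, which say that $\Psi_a$ and $\Phi$ are injective.

Let $h_a,q_a\in[1,\infty]$ be the least constants with

$$\|\Phi_a\alpha\|\le h_a\|\Phi\alpha\|,\qquad\|\Psi\beta\|\le q_a\|\Psi_a\beta\|$$

for all bounded $\alpha,\beta$. The bridges exist exactly when these constants are finite, and $h_a,q_a$ are their smallest norms [Douglas, 1966]. Indeed, one sets $H_a\Phi\alpha=\Phi_a\alpha$ and extends by continuity, with $H_a=0$ on the orthogonal complement of the range of $\Phi$. The same construction gives $Q_a$.

The next identity is an operator form of double robustness, which is known for scalar functionals [Cui et al., 2024; Kallus et al., 2021].

**Proposition 4.2 (Bridge expansion).** Let $\theta$ satisfy Assumptions 2 and 3. For $\Delta=(\Delta_0,\Delta_1)$ define

$$2(L_\theta\Delta)_a=H_aS(\Delta_0+\Delta_1)+(I-H_aS)\Delta_aQ_a^* .$$

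Then every model $\theta'$ satisfies

$$2\big(g'-g-L_\theta(p'-p)\big)_a=(\Phi'_a-H_a\Phi')(\Psi'-Q_a\Psi'_a)^*. \tag{4}$$

If $\theta'$ satisfies Assumption 3, the right-hand side equals

$$(I-H_aS)(p'_a-p_a)(Q'_a-Q_a)^*. \tag{5}$$

*Proof.* By (2),
$$2(L_\theta p')_a=H_a\Phi'\Psi'^*+(\Phi'_a-H_a\Phi')(Q_a\Psi'_a)^*.$$
Taking $\theta'=\theta$ gives $L_\theta p=g$. Subtracting the display from $2g'_a=\Phi'_a\Psi'^*$ then gives (4). For (5), substitute $\Psi'=Q'_a\Psi'_a$ and use $(I-H_aS)p_a=0$. ∎

On any class with bridge norms at most $M$, it follows that

$$\|g'-g\|\le3M^2\|p'-p\|. \tag{6}$$

So the trial law can be estimated as fast as the observational law, by projecting an estimate of $p$ onto the class. This needs neither smoothness nor completeness.

### 4.3 The price of a trial record

**Theorem 4.3 (Extended bridges characterize a finite price).** We have $\lambda(\theta)<\infty$ if and only if Assumptions 2 and 3 hold. More precisely,

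$$\frac1{14\rho^3}\max_a h_aq_a\ \le\ \sqrt{\lambda(\theta)}\ \le\ 3\rho^2\max_a h_aq_a .$$

*Proof.* For the upper bound, take bridges of smallest norm and put $\theta'=\theta+t\dot\theta$ in (4). Both factors on the right are $O(t)$, so

$$\dot g=L_\theta\dot p. \tag{7}$$

The bound follows from $\|L_\theta\|_{\rm op}\le3\max_a h_aq_a$ and Assumption 1.

For the lower bound, suppose $\lambda<\infty$. We may drop the constraint that $\dot\psi$ has total mass zero. If its mass is $\mu$, then $(\dot\phi_a,\dot\psi_a-\mu\psi_a)_a$ is a direction, and $\lambda\ge1$ gives

$$\|\dot g\|_g^2=\|\dot g-\mu g\|_g^2+\mu^2\le\lambda\big(\|\dot p-\mu p\|_p^2+\mu^2\big)=\lambda\|\dot p\|_p^2 .$$

Hence $\|2\dot g_a\|\le\ell\|\dot p\|$ with $\ell=2\rho^2\sqrt\lambda$.

Fix $a$, put $\bar a=1-a$, and let $\alpha,\beta$ be bounded functions of $u$. We use three perturbations, whose unlisted components are zero. Functions of $w$ are also read as functions of $(y,w)$.

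*First perturbation.* Let $\dot\phi_a=f\otimes\beta$, with $f\ne0$ bounded and $Sf=0$. Then
$$\dot p_{\bar a}=0,\qquad \dot p_a=f\otimes\Psi_a\beta,\qquad 2\dot g_a=f\otimes\Psi\beta.$$
Thus $q_a\le\ell$.

*Second perturbation.* Let $\dot\psi_{\bar a}=\Psi_{\bar a}1\otimes\alpha$ and $\dot\phi_{\bar a}=(\Phi\alpha-\Phi_{\bar a}\alpha)\otimes1$. Then
$$\dot p_a=0,\qquad \dot p_{\bar a}=\Phi\alpha\otimes\Psi_{\bar a}1,\qquad 2\dot g_a=\Phi_a\alpha\otimes\Psi_{\bar a}1.$$
Thus $h_a\le\ell$.

*Third perturbation.* For $\int\alpha=0$, let
$$\dot\phi_a=\Phi\alpha\otimes\beta,\qquad\dot\phi_{\bar a}=\Phi_{\bar a}\alpha\otimes\beta,\qquad\dot\psi_{\bar a}=-\Psi_{\bar a}\beta\otimes\alpha .$$
Both $\dot\phi_a$ and $\dot\phi_{\bar a}$ have $y$-integral $\Phi\alpha\otimes\beta$, whose $w$-integral vanishes. So this is a direction, and
$$\dot p_{\bar a}=0,\qquad\dot p_a=\Phi\alpha\otimes\Psi_a\beta,\qquad2\dot g_a=\Phi\alpha\otimes\Psi\beta-\Phi_a\alpha\otimes\Psi_{\bar a}\beta .$$
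With $q_a\le\ell$, this gives $\|\Phi_a\alpha\|\|\Psi_{\bar a}\beta\|\le2\ell\|\Phi\alpha\|\|\Psi_a\beta\|$. Using also $h_a\le\ell$ and $\Psi=\Psi_a+\Psi_{\bar a}$, we obtain

$$\|\Phi_a\alpha\|\,\|\Psi\beta\|\le3\ell\,\|\Phi\alpha\|\,\|\Psi_a\beta\|. \tag{8}$$

Write a general $\alpha$ as $\alpha_0+\bar\alpha$, where $\bar\alpha=\int\alpha=\int\Phi\alpha$. Then $|\bar\alpha|\le\|\Phi\alpha\|$, $\|\Phi\alpha_0\|\le2\rho\|\Phi\alpha\|$ and $\|\Phi_a1\|\le\rho$. So (8) holds for all $\alpha$ with $7\rho\ell$ in place of $3\ell$. Therefore $h_aq_a\le7\rho\ell=14\rho^3\sqrt\lambda$. ∎

By Lemma 3.3, emulation at any positive rate forces both extended bridges to exist at every interior point. The constants $h_a$ and $q_a$ are ratios of norms, so they can stay moderate even when $\Phi$ and $\Psi_a$ have no bounded inverse.

**Lemma 4.4 (The price as an operator norm).** Suppose that Assumptions 2 and 3 hold and that $\Phi,\Psi_0,\Psi_1$ have dense range. Then $\|L_\theta\Delta\|_g^2\le\lambda(\theta)\|\Delta\|_p^2$ whenever $\int\Delta=0$.

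*Proof.* By (7), it suffices to show that any $k=(k_0,k_1)$ orthogonal to all $\dot p$ is constant. The first perturbation shows that $k_a\perp f\otimes\Psi_a\beta$ whenever $Sf=0$. Hence $k_a$ does not depend on $y$. Directions with $\dot\phi_0=\dot\phi_1=0$ then show that $\int k_a(w,z)\phi(w\mid u)\,dw$ is constant in $(a,z,u)$. Since $\Phi^*$ is injective and $\Phi^*1=1$, the function $k$ is constant. ∎

Identification alone does not yield a positive rate.

**Proposition 4.5 (Gaussian proxies).** Let $U,W,Z\in\mathbb T$ and let $Y$ be binary. Suppose that $W-U$ and $Z-U$ are wrapped normal errors with the same known variance, and that the proxies have no direct effects. Let $p(u)$ and $p(a\mid u)$ be known, smooth and positive, with $p(a\mid u)$ not constant in $u$. Let $\Theta$ allow every smooth positive $p(y\mid a,u)$. Then $g$ is identified, but no positive rate is achievable.

*Proof.* Let the error density $\kappa$ have Fourier coefficients $e^{-\varsigma j^2}$, and put $Tf(w,z)=\int\kappa(w-u)\kappa(z-u)f(u)\,du$. Then

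$$\|Tf\|^2=\sum_j\omega_j|\hat f(j)|^2,\qquad\omega_j=\sum_le^{-2\varsigma(l^2+(j-l)^2)}\asymp e^{-\varsigma j^2}.$$

So $T$ is injective, which identifies $p(y\mid a,u)$.

Suppose a positive rate is achievable. Perturb the outcome regression in arm $a$ by $f(u)/p(a,u)$, and put $r(u)=1/p(a\mid u)$. Lemma 3.3 gives $\|T(rf)\|\le C\|Tf\|$ for all smooth real $f$, hence also for complex $f$. Taking $f=e_j$ gives $|\hat r(l)|^2\le C\omega_j/\omega_{j+l}$ for all $j$. The infimum over $j$ is zero for $l\neq0$. Thus $r$ is constant, a contradiction. ∎

### 4.4 Existence for continuous confounders

Now let $U,W,Z\in\mathbb T^d$ and let $Y$ take values in an elementary space. We consider errors of ordinary smooth type [Fan, 1991]. Only the type and position of their singularity are fixed.

**Assumption 4 (Kink profile).** The real function $\kappa$ on $\mathbb T^d$ is Lipschitz and has no vanishing Fourier coefficient. For some integer $\nu\ge1$,

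$$\Big|\frac{\hat\kappa(j+l)}{\hat\kappa(j)}-1\Big|\le C\frac{\langle l\rangle^\nu}{\langle j\rangle}\qquad\text{for all }j,l\in\mathbb Z^d.$$

Taking $l=-j$ gives $|\hat\kappa(j)|^{-1}\le C\langle j\rangle^\nu$. The periodized Laplace density is an example, since $\hat\kappa(j)\propto(1+4\pi^2\sigma^2|j|^2)^{-(d+1)/2}$. For $d=1$, another is $\kappa(x)=-|\sin\pi x|$, with $\hat\kappa(j)=2/(\pi(4j^2-1))$.

**Definition 4.6 (Kinked model).** A function is *kinked of order $s$* if it has the form

$$k(v,u)=b_0(v,u)+\kappa(v-u)\,b_1(v,u),\qquad b_0,b_1\in C^s .$$

Its *kink size* is $b(v)=b_1(v,v)$. A model is *kinked* if $\phi_a$ and $\psi_a$ are kinked, with coefficients that are also $C^s$ in $y$, and if $\phi,\psi_0,\psi_1$ have positive kink sizes. It is *complete* if the observable operators $Sp_a$ and $(Sp_a)^*$ are injective.

With $\kappa=-|\sin\pi x|$, this covers every positive measurement density that is continuous, smooth on each side of the true value, and has a concave corner there. The errors may be asymmetric and heteroscedastic, and both direct effects of the proxies may be present.

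Let $\Lambda$ denote convolution with $\kappa$, and put $\|f\|_{-1}^2=\sum_j\langle j\rangle^{-2}|\hat f(j)|^2$. Let $\mathcal A$ be the set of operators $b+R$ in which $b\in C^1$ acts by multiplication and $\|Rf\|\le r\|f\|_{-1}$ for some $r$. Such an $R$ is compact. We set $\|b+R\|_{\mathcal A}=\|b\|_{C^1}+r$ for the least such $r$. Finally, put

$$s_1=\nu+2d+2,\qquad\gamma_1=\frac2{(d+2)(2\nu+1)}.$$

The following lemma is an elementary piece of pseudodifferential calculus [Kohn and Nirenberg, 1965]. We prove it in Appendix I.

**Lemma 4.7 (Factorization).**

1. A kinked function of order $s_1$ with kink size $b$ equals $F\Lambda$, where $F=b+R$ and $\|F\|_{\mathcal A}\le C(\|b_0\|_{C^{s_1}}+\|b_1\|_{C^{s_1}})$.
2. We have $\|FF'\|_{\mathcal A}\le C\|F\|_{\mathcal A}\|F'\|_{\mathcal A}$. If $F=b+R$ is invertible and $b>0$, then $\|F^{-1}\|_{\mathcal A}$ is bounded in terms of $\|F\|_{\mathcal A}$, $\|F^{-1}\|_{\rm op}$ and $\|1/b\|_\infty$.
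3. On bounded subsets of $\mathcal A$, we have $\|F\|_{\rm op}\le C\|F\Lambda\Lambda^*\|_{\rm op}^{\gamma_1}$.

For a kinked model we can thus write $\Phi=F\Lambda$ and $\Psi_a=G_a\Lambda$ with $F,G_a\in\mathcal A$. Applying part 1 for each $y$ gives $\Phi_a=F_a\Lambda$ with $F_a$ bounded.

**Theorem 4.8 (Existence of extended bridges).** In every complete kinked model of order $s\ge s_1$, the operators $F,G_0,G_1$ are invertible. Assumptions 2 and 3 hold with

$$H_a=F_aF^{-1},\qquad Q_a=(G_0+G_1)G_a^{-1}.$$

The complete models are open and dense among the kinked models, in the $C^s$ topology of their coefficients.

*Proof.* Each of $F,G_0,G_1$ is an invertible multiplication plus a compact operator, hence Fredholm of index zero. We have $Sp_a=F\Lambda\Lambda^*G_a^*$. If the model is complete, then $F^*$ and $G_a^*$ are injective, so $F$ and $G_a$ are invertible. The formulas for the bridges follow.

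Conversely, invertibility implies completeness, and it is an open condition.

For density, put $k=1+\eta(\kappa-\hat\kappa(0))$ with $\eta>0$ small. The model $\phi_a=k(w-u)$, $\psi_a=k(z-u)/2$ is kinked and complete. Join any kinked model to it by a segment. Along the segment the kink sizes stay positive and $F,G_a$ are affine in the parameter. By the analytic Fredholm theorem [Reed and Simon, 1980, Theorem VI.14], an analytic family of operators of the form identity plus compact on a connected domain is invertible either nowhere or off a discrete set. After dividing by the kink sizes, this shows that all but finitely many models on the segment are complete. ∎

No summability condition on singular values is needed. For example, let $d=1$, let $Z-U$ be a Laplace error of scale $\sigma$ with density $\kappa$, and let $Z$ have no direct effect. Then $\Lambda^{-1}=1-\sigma^2\partial^2$. With $r(u)=1/p(a\mid u)$,

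$$Q_a^*f=\Lambda^{-1}(r\Lambda f)=rf-2\sigma^2r'\,(\Lambda f)'-\sigma^2r''\Lambda f .$$

Hence $q_a\le\|r\|_\infty+\sigma\|r'\|_\infty+\sigma^2\|r''\|_\infty$. The bridge is an inverse probability weight, placed as a point mass on $z=z'$, plus an integral correction.

Let $\mathcal K(s,M)$ be the class of complete kinked models in which the following are all strictly less than $M$:

- the $C^s$ norms of the coefficients;
- the suprema of the reciprocals of $\phi_a$, $\psi_a$ and the three kink sizes;
- the norms $\|F^{-1}\|_{\rm op}$ and $\|G_a^{-1}\|_{\rm op}$.

Every complete kinked model of order $s\ge s_1$ belongs to some $\mathcal K(s,M)$. Every point of this class is interior, because smooth directions are dense and short steps along them preserve the strict inequalities.

**Proposition 4.9 (Stability of the bridge).** On $\mathcal K(s_1,M)$ the bridges are uniformly bounded, and $\|Q'_a-Q_a\|_{\rm op}\le C\|p'-p\|^{\gamma_1}$.

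*Proof.* Boundedness follows from Theorem 4.8. With $\Delta=p'-p$, equation (3) gives

$$(Q'_a-Q_a)\,G'_a\Lambda\Lambda^*F'^*=\big(S(\Delta_0+\Delta_1)\big)^*-Q_a(S\Delta_a)^*.$$

So $X=(Q'_a-Q_a)G'_a$ satisfies $\|X\Lambda\Lambda^*\|_{\rm op}\le C\|\Delta\|$. By part 2 of Lemma 4.7, $\|X\|_{\mathcal A}\le C$. Apply part 3 and multiply by $G_a'^{-1}$. ∎

## 5 Proximal emulation theory

### 5.1 A criterion for emulation

We now show that the information bound can be attained. Localizing with a pilot estimate and passing through a Gaussian experiment is a classical strategy [Le Cam, 1986; Nussbaum, 1996; Carter, 2002]. We need a version that holds in growing dimension, with no lower bound on the information matrix. It is proved in Appendix II.

**Lemma 5.1 (Gaussian approximation).** Let $\xi=(\xi_1,\dots,\xi_k)$ have mean zero under $P$. Suppose that $k\le B$, $n\mathbb E\xi_j^2\le B^2$ and $|\xi_j|\le\tau\le1/(4B)$, where $B\ge1$. Put $P_t=(1+t^\top\xi)P$ and $\Sigma=n\mathbb E\xi\xi^\top$. Then the families $P_t^{\otimes n}$ and $\mathcal N(\Sigma t,\Sigma)$, indexed by $t\in[-2,2]^k$, are $C(B^{-1/2}+B^{10}\tau)$-equivalent, with $C$ absolute.

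**Proposition 5.2 (Emulation criterion).** Let $(p_\theta)$ and $(g_\theta)$ be any families of densities with values in $[1/M,M]$, and let $0<\gamma\le1$. Assume the following for all $\theta,\theta'$, where $\epsilon=\|p'-p\|$.

1. Both $\|p'-p\|_\infty$ and $\|g'-g\|_\infty$ are at most $M\epsilon^\gamma$.
2. There is a linear map $L_\theta$ with $\|L_\theta\Delta\|_g^2\le\bar\lambda\|\Delta\|_p^2$ whenever $\int\Delta=0$, and $\|g'-g-L_\theta(p'-p)\|\le M\epsilon^{1+\gamma}$.
3. For every $J$, all $p_\theta$ lie within $L^2$ distance $MJ^{-24/\gamma}$ of one linear space $\mathcal E_J$ of dimension at most $J$.

Then every $c<1/\bar\lambda$ is achievable.

*Proof.* Put $B=n^{\gamma/24}$, $J=\lfloor B\rfloor$ and $m=\lfloor cn\rfloor$. Let $\Pi$ be the orthogonal projection onto $\mathcal E_J$, so that $\|p_\theta-\Pi p_\theta\|\le C/n$. Choose $\eta>0$ with $c\bar\lambda<1-\eta$. Split the sample into $\lfloor\eta n\rfloor$ pilot records and $n_1$ others.

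*Step 1: Localize.* Use the pilot records to estimate the coefficients of $\Pi p_\theta$ in an orthonormal basis by sample means. The resulting estimate $\tilde p$ satisfies $\mathbb E\|\tilde p-p_\theta\|^2\le CB/n$. From a countable $L^2$-dense subfamily, choose $p_*=p_{\theta_*}$ that minimizes the distance to $\tilde p$ up to $1/n$. By Markov's inequality, with probability at least $1-C/B$ the true $\theta$ lies in

$$\Theta_*=\{\theta:\|p_\theta-p_*\|\le B/\sqrt n\}.$$

It therefore suffices to emulate the trial on $\Theta_*$ from the other $n_1$ records, with an error that vanishes uniformly in $\theta_*$.

*Step 2: Linearize.* For $\theta\in\Theta_*$, put $\Delta_\theta=p_\theta-p_*$ and $\Gamma_\theta=g_\theta-g_*$. Conditions 1 and 2 give $\|\Gamma_\theta\|\le CB/\sqrt n$ and

$$\|\Delta_\theta\|_\infty+\|\Gamma_\theta\|_\infty\le CBn^{-\gamma/2},\qquad\|\Gamma_\theta-L_{\theta_*}\Delta_\theta\|\le CB^2n^{-(1+\gamma)/2}. \tag{9}$$

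The vectors $\Pi\Delta_\theta$ span a space of dimension $k\le J$. As in the construction of an Auerbach basis, choose $k$ of them whose determinant is, in absolute value, at least half the supremum. Write $\Delta_j,\Gamma_j$ for the corresponding differences. By Cramer's rule,
$$\Pi\Delta_\theta=\sum_jt_j\Pi\Delta_j\qquad\text{for some }t=t(\theta)\in[-2,2]^k.$$

Define
$$p^t=p_*+\sum_jt_j\Delta_j,\qquad g^t=g_*+\sum_jt_j\Gamma_j .$$
By (9), for large $n$ these are densities bounded below by $1/(2M)$. We have $\|p_\theta-p^t\|\le CB/n$. Applying $L_{\theta_*}$ and (9) gives

$$\|g_\theta-g^t\|\le CB/n+CB^3n^{-(1+\gamma)/2}.$$

Both errors are $o(n^{-1/2})$. By (1), we may replace $(p_\theta,g_\theta)$ with $(p^t,g^t)$.

*Step 3: Pass to Gaussian experiments.* Put

$$\Sigma_{ij}=n_1\int\frac{\Delta_i\Delta_j}{p_*},\qquad\Sigma'_{ij}=m\int\frac{\Gamma_i\Gamma_j}{g_*}.$$

Apply Lemma 5.1 to $\xi_j=\Delta_j/p_*$ and to $\xi_j=\Gamma_j/g_*$, with $CB$ in place of $B$ and $\tau=CBn^{-\gamma/2}$. Since $B^{11}n^{-\gamma/2}\to0$, the observational sample is $o(1)$-equivalent to $\mathcal N(\Sigma t,\Sigma)$. Likewise, the trial sample is $o(1)$-equivalent to $\mathcal N(\Sigma't,\Sigma')$.

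*Step 4: Compare the Gaussian experiments.* For $v\in\mathbb R^k$, condition 2 and (9) give

$$(v^\top\Sigma'v)^{1/2}\le(m\bar\lambda/n_1)^{1/2}(v^\top\Sigma v)^{1/2}+CB^{5/2}n^{-\gamma/2}|v| .$$

The ratio $m\bar\lambda/n_1$ is at most $c\bar\lambda/(1-\eta)<1$. By the Cauchy–Schwarz inequality, for large $n$,

$$\Sigma'\preceq\Sigma+CB^5n^{-\gamma}I\preceq\Sigma+B^{-2}I=:\Sigma_1 .$$

Add independent $\mathcal N(0,B^{-2}I)$ noise to a draw from $\mathcal N(\Sigma t,\Sigma)$. The result has law $\mathcal N(\Sigma t,\Sigma_1)$, which is within total variation $|t|/B\le2B^{-1/2}$ of $\mathcal N(\Sigma_1t,\Sigma_1)$. The randomized map

$$x\mapsto\Sigma'\Sigma_1^{-1}x+\mathcal N\big(0,\ \Sigma'-\Sigma'\Sigma_1^{-1}\Sigma'\big)$$

is well defined because $\Sigma'\preceq\Sigma_1$. It sends $\mathcal N(\Sigma_1t,\Sigma_1)$ exactly to $\mathcal N(\Sigma't,\Sigma')$, as in Hansen and Torgersen [1974]. None of these kernels depends on $t$, and their composition is the required emulation. ∎

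### 5.2 The exact emulation rate

**Theorem 5.3 (Proximal emulation theorem).** There is a finite $s_*$, depending only on $\nu$, $d$ and the dimension of $Y$, with the following property. Let $s\ge s_*$, let $\Theta\subseteq\mathcal K(s,M)$ be nonempty, and put $\bar\lambda=\sup_\Theta\lambda(\theta)$.

1. The price $\bar\lambda$ is finite, and every rate $c<1/\bar\lambda$ is achievable.
2. If every point of $\Theta$ is interior, as for $\Theta=\mathcal K(s,M)$, then no rate $c>1/\bar\lambda$ is achievable.

*Proof.* Finiteness follows from Proposition 4.9 and Theorem 4.3. Part 2 is Lemma 3.3. For achievability, let $D$ be the dimension of $(Y,W,Z)$ and put $\gamma=\min\{\gamma_1,2/(D+2)\}$. We check the conditions of Proposition 5.2.

The densities $p$ and $g$ are uniformly Lipschitz and uniformly bounded above and below. Condition 1 therefore follows from (1) and (6).

The operators $\Phi=F\Lambda$ and $\Psi_a=G_a\Lambda$ have dense range, so Lemma 4.4 gives the norm bound in condition 2. The remainder bound follows from (5) and Proposition 4.9.

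By Jackson's theorem, each coefficient of $\phi_a$ and $\psi_a$ is uniformly within $Cr^{-s}$ of a polynomial of degree $r$, trigonometric in the periodic coordinates. Since $\kappa$ is fixed, $\phi_a$ and $\psi_a$ lie within $Cr^{-s}$ of fixed spaces of dimension $O(r^D)$. The map (2) is bilinear, so $p$ lies within $Cr^{-s}$ of a fixed space of dimension $O(r^{2D})$. Condition 3 follows with $s_*=\max\{s_1,48D/\gamma\}$. ∎

In the statin example, any analysis can now be applied to the emulated records. Its error probabilities differ from those in a real trial of size $\lfloor cn\rfloor$ by $o(1)$, uniformly over the model and over the analysis. This includes permutation tests, confidence bands, prediction intervals, and learning treatment rules that read both frailty scores.

The same conclusion holds for finite state spaces on classes where Assumption 1 holds uniformly and $\Phi,\Psi_0,\Psi_1$ have uniformly bounded inverses. There $Q_a$ is a Lipschitz function of $p$ by (3), and Proposition 5.2 applies with $\gamma=1$.

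### 5.3 Kernel operations

Finally, consider a general hidden variable DAG with elementary state spaces. The trial draws a set of treatments $A$ uniformly and records $(A,Y)$ for an outcome set $Y$.

Schott [2026, Section 5.2] extends the proximal ID algorithm of Shpitser et al. [2023] by means of kernel operations. We consider runs that use two of them.

- `Fix` divides a kernel by the ratio of two of its marginals.
- `Ebf`, with a binary treatment and proxies that it does not affect, acts separately at each value $x$ of the covariates and earlier interventions. The conditional kernel given $x$ has the form $p_\vartheta$ of (2) and is replaced by $2g_\vartheta$.

The target $p(Y\,\|\,A)$ is then an integral of a product of the resulting kernels. We call an `Ebf` step *kinked* on $\Theta$ if all its models $\vartheta=\vartheta(\theta,x)$ lie in one class $\mathcal K(s_1,M)$.

We call $\Theta$ *$s$-approximable* if its conditional densities $p_\theta(v\mid\mathrm{pa}(v))$ have two properties:

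- They are uniformly Lipschitz and uniformly bounded above and below.
- For every $J$, each is uniformly within $CJ^{-s}$ of a space of dimension at most $J$ that does not depend on $\theta$.

Bounded sets of smooth or kinked densities of high enough order have the second property.

**Theorem 5.4 (Emulation for proximal ID algorithms).** Fix a run that identifies $p(Y\,\|\,A)$ using `Fix` and `Ebf`. There is a finite $s$, depending only on the graph, the run, the dimensions and $\nu$, such that a positive rate is achievable on every $s$-approximable class on which the `Ebf` steps are kinked.

*Proof.* Call a family $(k_\theta)$ *regular* if it is uniformly Lipschitz, uniformly bounded above and below, and satisfies

$$\|k_{\theta'}-k_\theta-L^k_\theta(p_{\theta'}-p_\theta)\|\le C\epsilon^{1+\gamma},\qquad\epsilon=\|p_{\theta'}-p_\theta\|,$$

for some $\gamma>0$ and uniformly bounded linear maps $L_\theta^k$. Then $\|k_{\theta'}-k_\theta\|\le C\epsilon$. By (1), also $\|k_{\theta'}-k_\theta\|_\infty\le C\epsilon^{\gamma'}$, where $\gamma'$ depends only on the dimension.

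The observational density is regular, and marginalization preserves regularity. So do products and reciprocals: their second-order terms are bounded by one $L^2$ difference times one uniform difference, hence by $C\epsilon^{1+\gamma'}$. This covers `Fix` and conditioning.

Consider an `Ebf` step with regular input. Its output is an interventional kernel, so by the g-formula it is uniformly Lipschitz and bounded above and below. Let $\Delta_x$ be the difference between the conditional inputs under $\theta'$ and $\theta$. By (5) and Proposition 4.9, the conditional outputs differ by $2L_{\vartheta(\theta,x)}\Delta_x$, up to a remainder of norm at most

$$C\|\Delta_x\|^{1+\gamma_1}\le C\epsilon^{\gamma'\gamma_1}\|\Delta_x\|.$$

The bridges are uniformly bounded, and (3) determines them on dense subspaces through operators that are continuous in $x$. They are therefore strongly continuous in $x$, so the maps $L_{\vartheta(\theta,x)}$ combine into one bounded operator. Integrating the squared remainder over $x$ shows that the output is regular.

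By induction the trial density is regular, with an exponent that does not depend on $s$. This gives conditions 1 and 2 of Proposition 5.2 with some $\bar\lambda<\infty$. If the graph has $N$ vertices, then $p_\theta$ is an integral of a product of $N$ conditional densities. It thus lies within $CJ^{-s}$ of a fixed space of dimension at most $J^N$. This gives condition 3 for large $s$. ∎

Runs without `Ebf` cover every effect identified by the classical ID algorithm. Runs with `Ebf` include the two-proxy model with continuous covariates, and the front-door graph of Schott [2026] in which both proxies affect the mediator.

## 6 Summary

Extended bridges govern whether an observational study with proxies can replace a trial at a constant cost in sample size. The price of a trial record is finite exactly when both bridges exist as bounded operators, and it is comparable to the squared product of their norms. For kinked proxies of a continuous confounder, the operators exist under an observable completeness condition that is open and dense. On sufficiently smooth classes of such models, the optimal emulation rate is the reciprocal of the largest price. For Gaussian proxies the rate is zero, even when the error law is known.

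The results have limits. We assumed densities bounded above and below, and the existence theorem uses periodic state spaces with both kinks at the true value of the confounder. The threshold $s_*$ is large and we have not optimized it. We have not studied the computational cost of the emulation. The boundary rate $c=1/\bar\lambda$ and the optimal rate on general graphs remain open.

## Appendix

### I Proof of Lemma 4.7

*Part 1.* Expand $b_0$ and $b_1$ in the characters $e_{l'}(v)e_l(u)$.

A character of $b_1$ contributes the operator $e_{l'}\Lambda e_l=e_{l'+l}D_l\Lambda$. Here $D_l$ multiplies the $j$-th Fourier coefficient by $\hat\kappa(j+l)/\hat\kappa(j)$. Assumption 4 gives $\|(D_l-I)f\|\le C\langle l\rangle^\nu\|f\|_{-1}$. Replacing each $D_l$ by $I$ and summing gives multiplication by $b_1(v,v)$, composed with $\Lambda$.

A character of $b_0$ contributes $R_{l'l}\Lambda$, where $R_{l'l}f=\hat f(-l)\hat\kappa(-l)^{-1}e_{l'}$. Thus $\|R_{l'l}f\|\le C\langle l\rangle^{\nu+1}\|f\|_{-1}$.

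The Fourier coefficients of $b_i$ are at most $C\|b_i\|_{C^{s_1}}\langle(l',l)\rangle^{-s_1}$. Since $s_1>\nu+1+2d$, all sums converge absolutely.

*Part 2.* Multiplication by a $C^1$ function is bounded on the Sobolev space $H^1$. By duality, it is bounded for $\|\cdot\|_{-1}$. Both claims now follow from

$$(b+R)(b'+R')=bb'+(bR'+Rb'+RR'),\qquad F^{-1}=b^{-1}-F^{-1}Rb^{-1}.$$

*Part 3.* Let $F=b+R$ and $\epsilon=\|F\Lambda\Lambda^*\|_{\rm op}$. We may assume $0<\epsilon\le1$. Put $J=\lceil\epsilon^{-1/(2\nu+1)}\rceil$, and let $\Pi_J$ project onto the frequencies $|j|\le J$. Then

$$\|F\Pi_J\|_{\rm op}\le C\epsilon J^{2\nu}\le C/J .$$

Choosing $j$ with $|j|=J$ gives $\|b\|=\|be_j\|\le\|Fe_j\|+\|Re_j\|\le C/J$. By (1), $\|b\|_\infty\le CJ^{-2/(d+2)}$. Finally, $\|F(I-\Pi_J)\|_{\rm op}\le\|b\|_\infty+C/J$. Hence $\|F\|_{\rm op}\le CJ^{-2/(d+2)}\le C\epsilon^{\gamma_1}$. ∎

### II Proof of Lemma 5.1

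Put $v^2=\max_j\mathbb E\xi_j^2$, so that $v\le\tau$ and $nv^2\le B^2$. The function $x=t^\top\xi$ satisfies $|x|\le2B\tau\le1/2$ and $\|x\|_{L^2(P)}\le2Bv$.

*Exponential tilting.* Let $\tilde P_t=e^xP/\mathbb Ee^x=(1+x+\varrho)P$. Then $|\varrho|\le C(x^2+\mathbb Ex^2)$, so $\|\varrho\|_{L^2(P)}\le CB^2\tau v$. By (1), $\mathrm{TV}(P_t^{\otimes n},\tilde P_t^{\otimes n})\le CB^3\tau$.

*Smoothing.* The family $\tilde P_t^{\otimes n}$ has likelihood proportional to $\exp(t^\top T)$, where $T=\sum_i\xi(X_i)$. So does $\mathcal N(\Sigma t,\Sigma)$, with $T$ the observation itself.

In either family, adjoin an independent $\chi\sim\mathcal N(0,I)$. Changing its law to $\mathcal N(t/B,I)$ costs at most $|t|/B\le2B^{-1/2}$ in total variation. After this change the likelihood is proportional to $\exp(t^\top(T+\chi/B))$, so $T+\chi/B$ is sufficient. Changing the law back shows that each family is $4B^{-1/2}$-equivalent to observing $T+\chi/B$ with $\chi\sim\mathcal N(0,I)$.

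*Lindeberg replacement.* It remains to compare the two laws of $T+\chi/B$. For a Borel set $O$, put $\varphi(z)=\mathbb P(z+\chi/B\in O)$. Its partial derivatives of order at most three are bounded by $CB^3$.

Replace the $n$ summands $\xi(X_i)$, one at a time, by independent $\zeta_i\sim\mathcal N(\Sigma t/n,\Sigma/n)$. Under $\tilde P_t$, the moments compare entrywise as follows.

- The means differ by $|\mathbb E\xi_j\varrho|\le CB^2\tau v^2$.
- The second moments differ by at most $CB\tau v^2+CB^2v^4\le CB^2\tau v^2$.
- The third absolute moments of both vectors are at most $C\tau v^2$.

A second-order Taylor expansion with its remainder has at most $3B^3$ such terms. Each replacement therefore changes $\mathbb E\varphi$ by at most $CB^8\tau v^2$. The total change is at most $CB^{10}\tau$, uniformly in $O$ and $t$. Adding the errors from the three steps proves the lemma. ∎

## References

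Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Annals of Statistics* 52.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics* 30.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association* 119.

Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society* 17.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.

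Guo, H., Ogburn, E. L. and Shpitser, I. (2025). Comparing two proxy methods for causal identification. arXiv:2512.00175.

Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Annals of Statistics* 2.

Hernán, M. A. and Robins, J. M. (2016). Using big data to emulate a target trial when a randomized trial is not available. *American Journal of Epidemiology* 183.

Kallus, N., Mao, X. and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

Kohn, J. J. and Nirenberg, L. (1965). An algebra of pseudo-differential operators. *Communications on Pure and Applied Mathematics* 18.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

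Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics* 24.

Reed, M. and Simon, B. (1980). *Methods of Modern Mathematical Physics I: Functional Analysis.* Academic Press.

Schott, C. (2026). Identifying interventional joint distributions via extended bridge functions. arXiv:2605.20007.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* 170.

Shpitser, I., Wood-Doughty, Z. and Tchetgen Tchetgen, E. (2023). The proximal ID algorithm. *Journal of Machine Learning Research* 24.

Zhang, J., Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Proximal causal inference without uniqueness assumptions. *Statistics & Probability Letters* 198.
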